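# Recovering Varying Index Coefficients When Correlated Gaussian Indices Are Unobserved

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a varying index coefficient model, the effect of each covariate $X_l$ is an unknown function of its own linear combination of covariates $\mathbf Z$. We show that distinct, correlated Gaussian indices allow these functions to be recovered without observing $\mathbf Z$. The main result is a rigidity theorem. If $(U,V)$ is standard bivariate normal with correlation $0<|\rho|<1$, then the law of $(f(U),g(V))$ determines $f$, $g$ and $\rho$ up to reflections, among continuous functions that are not even and take almost every value finitely often. Monotonicity and differentiability are not needed. The theorem fails for $\rho\in\{0,\pm1\}$ and for general continuous functions. If $\mathbf X$ is independent of $\mathbf Z$ and the error, and meets a support condition, it follows that two or more such interaction functions are identified from $(\mathbf X,Y)$ alone, for arbitrary main effects and errors. Under quantitative forms of these conditions, with Lipschitz functions that are constant outside a bounded interval, we construct an estimator that is consistent uniformly in the dimension of $\mathbf Z$. It needs only asymptotically normal indices. If the number of monotone pieces is bounded, its error decays as a power of $\log n$, and as a power of $n$ when $\mathbf X$ has polynomial tails. The exponents are not explicit. No power of $n$ is attainable for bounded $\mathbf X$.

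**Some Key Words:** Interactions, identifiability, random coefficients, Gaussian copula, Ax–Schanuel theorem, dimension-free estimation

**Short title:** Unobserved Gaussian Indices

## 1 Introduction

The effect of a treatment or an exposure often depends on many other variables, none of which matters much by itself. For such data Ma and Song (2013) proposed the varying index coefficient model (VICM)

$$Y=m_1(\mathbf Z^{\mathrm T}\boldsymbol\beta_1)+\sum_{l=2}^d m_l(\mathbf Z^{\mathrm T}\boldsymbol\beta_l)X_l+\varepsilon. \tag{1}$$

Here $\mathbf Z\in\mathbb R^p$, $\mathbf X=(X_2,\dots,X_d)^{\mathrm T}$, $m_1$ is the main effect, and $m_2,\dots,m_d$ describe the interactions. Each function has its own index, whereas the model of Xia and Li (1999) has a common one. We standardize each index $U_l=\mathbf Z^{\mathrm T}\boldsymbol\beta_l$ to have mean zero and variance one.

Ma and Song were motivated by interactions that are nonlinear, and by covariates that are weak separately but strong in combination. Their theory keeps $p$ fixed and reaches $m_l$ through a root-$n$ estimator of $\boldsymbol\beta_l$. If the individual effects are very weak, however, $p$ must be very large, and no good estimator of $\boldsymbol\beta_l$ exists.

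Later work relaxes the dependence on $p$ without removing it. Na et al. (2019) estimate sparse indices. Sawaya et al. (2024) estimate a monotone single-index link when $p$ is proportional to $n$. The methods of Damian et al. (2025) for Gaussian index spaces use at least order $p$ observations. Even the signal strength of a dense linear model requires order $\sqrt p$ observations (Kong and Valiant, 2018).

We ask whether the functions $m_l$ can be learned from a number of observations that does not depend on $p$. Such a method must work when $\mathbf Z$ is not observed at all (Theorem 5). Two facts help. First, sums of many weak independent terms are nearly jointly normal. Second, if $\mathbf X$ is independent of $(\mathbf Z,\varepsilon)$, then (1) is a random coefficient regression,

$$Y=A+\sum_{l=2}^d M_lX_l,\qquad M_l=m_l(U_l),\quad A=M_1+\varepsilon. \tag{2}$$

The joint law of the coefficients in (2) can be estimated; see Beran and Hall (1992), Beran and Millar (1994), Hoderlein et al. (2010) and Gaillac and Gautier (2022). Geneticists use a second-moment version of this idea to detect interactions with unmeasured factors (Paré et al., 2010).

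The difficulty is to pass from the law of the coefficients to the functions. The law of $m_l(U_l)$ cannot distinguish a U-shaped curve from an increasing one. We show that the joint law can. Our results are the following.

1. For continuous functions that take almost every value finitely often, we find all pairs that produce the same law from correlated, distinct normal indices (Theorem 1). Unless one function is even, the only ambiguity is the sign of each index.
2. Under the independence and support conditions in the Appendix, such functions and the index correlations in (1) are therefore identified from $(\mathbf X,Y)$ (Theorem 2).
3. On nondegenerate classes of Lipschitz functions with boundedly many monotone pieces, the inverse map is Hölder continuous (Theorem 3). This gives error bounds that do not involve $p$ (Theorem 4).

The closest earlier results assume monotonicity, injectivity or a known transformation. In the nonparanormal model of Liu et al. (2009) the transformations are monotone, so they can be read from the marginal quantiles. Morrison et al. (2022) allow non-monotone transformations and study how far they preserve zeros of covariance and precision matrices. Cambanis and Masry (1978) recover the covariance of a Gaussian process observed through a known nonlinearity. Kivva et al. (2022) identify piecewise affine maps of Gaussian mixtures under an injectivity condition. To our knowledge, identification has not been established for a nonparametric class of unknown functions that may take every interior value several times.

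The proof treats the joint distribution function as an analytic function of the endpoints of level sets. A second model with the same law produces a large grid in the zero set of an analytic function. Such a grid forces the zero set to contain a product of analytic curves, however rough $f$ and $g$ are. Along these curves, a transcendence theorem of Ax (1971) separates the branches. Linear independence of normal densities, which Kivva et al. (2022) also use, completes the argument.

Section 2 treats identification and Section 3 treats estimation. Section 4 discusses limitations. The conditions and proofs are in the Appendix.

## 2 Identification

Throughout, a prime marks a second model and a dot marks a derivative.

### 2.1 Two functions of correlated normal indices

Let $\mathcal F$ be the class of nonconstant continuous functions $f:\mathbb R\to\mathbb R$ such that $f^{-1}(a)$ is finite for Lebesgue almost every $a$. It contains the nonconstant polynomials, continuous splines, and continuous functions with finitely many monotone pieces. By Banach's indicatrix theorem, it also contains every nonconstant continuous function of bounded variation. Flat pieces are allowed.

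Write $f_e(u)=\{f(u)+f(-u)\}/2$, $f_o=f-f_e$ and $(f\otimes g)(u,v)=f(u)g(v)$. Let $P(f,g,\rho)$ be the law of $(f(U),g(V))$, where $(U,V)$ is standard bivariate normal with correlation $\rho$.

**Theorem 1.** *Let $f,g,f',g'\in\mathcal F$, $|\rho|<1$ and $|\rho'|\le1$.*

*(i) If $P(f,g,\rho)=P(f',g',\rho')$, then $|\rho'|=|\rho|$.*

*(ii) If $|\rho'|=|\rho|>0$, the two laws are equal if and only if*

$$f_e=f'_e,\quad |f_o|=|f'_o|,\quad g_e=g'_e,\quad |g_o|=|g'_o|,\quad \rho\,f_o\otimes g_o=\rho'f'_o\otimes g'_o. \tag{3}$$

*(iii) Suppose that the laws are equal, $\rho\ne0$ and $g$ is not even. Then $f'(u)\equiv f(su)$ for a sign $s$. If $f$ is not even either, then also $g'(v)\equiv g(tv)$ and $\rho'=st\rho$ for a sign $t$.*

**Remark 1.** The indices must be both correlated and distinct. Let $f\in\mathcal F$ be neither monotone nor even. Let $f^*$ be the nondecreasing function for which $f^*(U)$ has the law of $f(U)$. Then $f^*\in\mathcal F$, and

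$$P(f,g,0)=P(f^*,g,0),\qquad P(f,f,1)=P(f^*,f^*,1).$$

Thus the conclusion fails in the single-index model and in the common-index model.

Some restriction beyond continuity is also necessary. The next result extends the observation of Steinhaus (1936) that the coordinates of a Peano curve can be independent.

**Proposition 1.** *For every $\rho$ there are continuous $f$ and $g$ such that $P(f,g,\rho)$ is the uniform law on $[0,1]^2$.*

**Remark 2.** Theorem 1 also applies outside regression. In the nonparanormal model with a nonsingular correlation matrix, the monotone transformations may be replaced by any non-even members of $\mathcal F$. The latent correlation matrix is still identified up to the signs of the variables, and hence so is the latent conditional independence graph. Likewise, suppose that a standard stationary Gaussian process $(G_t)$ has some autocorrelation with modulus in $(0,1)$. Then the law of $(f(G_t))$ determines $f\in\mathcal F$ up to reflection, by (3) if $f$ is even and by part (iii) otherwise.

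### 2.2 The regression model

Condition (C2) specifies the set $\mathcal L$ of functions to be recovered. In case (a), $\mathcal L=\{2,\dots,d\}$, and the main effect and the error are arbitrary. In cases (b) and (c), $\mathcal L=\{1,\dots,d\}$, so one interaction term can suffice. Case (b) has normal errors of unknown variance. Case (c) has an unknown error law and one interaction function that is one-to-one over part of its range. Let $R$ be the correlation matrix of $(U_l)_{l\in\mathcal L}$.

**Theorem 2.** *Suppose that two models satisfy Conditions (C1)–(C3) in the Appendix, with the same case of (C2), and give the same law of $(\mathbf X,Y)$. Then the following hold for $l,k\in\mathcal L$, $l\ne k$.*

*(i) $|R'_{lk}|=|R_{lk}|$.*

*(ii) If $R_{lk}\ne0$ and $m_k$ is not even, then $m'_l(u)\equiv m_l(s_lu)$ for a sign $s_l$.*

*(iii) If no function is even and every index is correlated with some other index, then $m'_l(u)\equiv m_l(s_lu)$ and $R'_{lk}=s_ls_kR_{lk}$ for all $l,k$, with one choice of signs.*

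The signs reflect the fact that $(\boldsymbol\beta_l,m_l)$ and $(-\boldsymbol\beta_l,m_l(-\,\cdot))$ describe the same model.

## 3 Estimation

### 3.1 Stability

Fix $L,\kappa>0$. Let $\Theta$ be the set of $\theta=((m_l)_{l\in\mathcal L},R)$, with $R$ a correlation matrix, such that for every $l\in\mathcal L$:

- $m_l$ is bounded by $L$, is $L$-Lipschitz, and is constant on $(-\infty,-L]$ and on $[L,\infty)$;
- $\sup_u|m_l(u)-m_l(-u)|\ge\kappa$;
- $\kappa\le\max_{k\ne l}|R_{lk}|\le1-\kappa$.

Let $\Theta_K$ be the subset in which each $m_l$ takes almost every value at most $K$ times. This holds if $m_l$ has at most $K$ monotone pieces. The loss is

$$\operatorname{dist}(\theta,\theta')=\min_{s\in\{\pm1\}^{\mathcal L}}\Big\{\max_l\|m_l-m'_l(s_l\,\cdot)\|_\infty+\max_{l,k}|R_{lk}-s_ls_kR'_{lk}|\Big\}.$$

Let $P_\theta$ be the law of $(m_l(U_l))_{l\in\mathcal L}$ when the indices are $N(0,R)$. Let $W$ be the Wasserstein distance of order one.

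**Theorem 3.** *There are $C,\alpha>0$, depending only on $L$, $\kappa$ and $K$, such that for all $\theta,\theta'\in\Theta_K$,*

$$\operatorname{dist}(\theta,\theta')\le C\,W(P_\theta,P_{\theta'})^\alpha .$$

### 3.2 Minimum distance estimation

We now allow non-normal indices, and let $w$ be the $W$-distance between their law and $N(0,R)$. If $\mathbf Z$ is normal, with any unknown covariance, then $w=0$. If $\mathbf Z$ has independent standardized coordinates with bounded third absolute moments, Lindeberg's replacement argument gives $w\le C\max_{l,j}|\beta_{lj}|^{1/3}$. Thus $w$ is small when the individual effects are weak.

Let $(\mathbf X_i,Y_i)$, $1\le i\le n$, be i.i.d. Put $h=\kappa n^{-1/(d+1)}$. Let $\widehat\psi(t,x)$ be the average of $e^{\mathrm itY_i}$ over the observations with $|\mathbf X_i-x|\le h$, or zero if there are none. For a law $Q$ of $(A,M_2,\dots,M_d)$ define

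$$\psi_Q(t,x)=E_Q\exp\Big\{\mathrm it\Big(A+\sum_{l\ge2}x_lM_l\Big)\Big\},\qquad \|\psi\|_*^2=\iint\frac{|\psi(t,x)|^2\,\omega(x)^2}{(1+t^2)^2}\,dt\,dx,$$

where $\omega$ is given in (C5).

We call $(\theta,Q)$ *admissible* if $(M_l)_{l\in\mathcal L}\sim P_\theta$ and $A$ is as follows. In case (a), $E_Q|A|\le L$. In case (b), $A$ is $M_1$ plus an independent centered normal variable with standard deviation at most $L$. In the spirit of Beran and Millar (1994), let $(\widehat\theta,\widehat Q)$ minimize $\|\widehat\psi-\psi_Q\|_*$ over admissible pairs, to within $1/n$. Searching a countable dense set makes this choice measurable.

**Theorem 4.** *Assume Conditions (C1), (C2)(a) or (b), (C4) and (C5), and put $\delta_n=n^{-1/(d+1)}+w$.*

*(i) If the minimization is over $\Theta$, then $E\operatorname{dist}(\widehat\theta,\theta)\le\epsilon(\delta_n)$, where $\epsilon(\delta)\to0$ as $\delta\to0$.*

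*(ii) If $\theta\in\Theta_K$ and the minimization is over $\Theta_K$, then $E\operatorname{dist}(\widehat\theta,\theta)\le C\{\log(2+1/\delta_n)\}^{-\alpha}$.*

*(iii) If in addition to the assumptions of (ii) we are in case (a) and $\omega(x)=\kappa(1+|x|)^{-\nu}$, then $E\operatorname{dist}(\widehat\theta,\theta)\le C\delta_n^\alpha$.*

*The function $\epsilon$ and the constants $C,\alpha>0$ depend only on $d,L,\kappa,K$ and $\omega$. They do not depend on $p$.*

**Remark 3.** Suppose that repeated measurements give an estimate of each subject's coefficient vector with mean error at most $e_n$. By Dudley (1969), the empirical law of these estimates is within expected $W$-distance $C(\delta_n+e_n)$ of $P_\theta$. For $\theta\in\Theta_K$, Theorem 3 then shows that minimum $W$-distance estimation has error $O((\delta_n+e_n)^\alpha)$. This needs neither heavy tails nor independence of $\mathbf X$ and $\mathbf Z$. For identification of coefficient laws in short panels, see Botosaru and Powell (2026).

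### 3.3 Lower bounds

Let $\mathbf Z\sim N(0,I_p)$, $\varepsilon\sim N(0,1)$ and $\mathbf X$ be independent. Estimators may now use $\mathbf Z_1,\dots,\mathbf Z_n$ as well. The *worst-case risk* over a set of models is the supremum of $E\operatorname{dist}(\widehat\theta,\theta)$ over that set, over $p$, and over all index vectors with the prescribed correlations.

**Theorem 5.** *(i) Consider two models with parameters $\theta,\theta'$. Let $v_n$ be the total variation distance between their laws of $(\mathbf X_i,Y_i)_{i\le n}$. Every estimator has worst-case risk at least $(1-v_n)\operatorname{dist}(\theta,\theta')/2$ over these two models.*

*(ii) If $\mathbf X$ is bounded, $L\ge2$, $\kappa\le1/2$ and $n\ge2$, every estimator has worst-case risk at least $c(\log n)^{-2}$ over $\Theta_K$, where $c>0$ does not depend on $n$.*

By part (i), observing $\mathbf Z$ does not give dimension-free consistency in the examples of Remark 1. By part (ii), the tail condition in Theorem 4(iii) cannot be dropped.

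## 4 Discussion

Giving each coefficient its own index enlarges the common-index model, but it also creates information. The joint law of two coefficients is a function of two variables generated by two functions of one variable. For normal indices this constraint separates all branches of both functions. Weak individual effects, which prevent estimation of the indices, are also what makes the indices nearly normal.

The results have several limitations. They do not recover the vectors $\boldsymbol\beta_l$. With one observation per subject they require a continuous $\mathbf X$ that is independent of $(\mathbf Z,\varepsilon)$, which Ma and Song do not assume. The class $\mathcal F$ excludes functions that are periodic on the whole line. We have not determined the optimal exponents in Theorems 3 and 4, and we give neither an efficient algorithm nor a numerical study.

## Appendix

### A.1 Assumptions

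We assume throughout that $\mathcal L$ has at least two elements.

**(C1)** $\mathbf X$ is independent of $(\mathbf Z,\varepsilon)$, and its support contains an open ball.

**(C2)** One of the following holds.

- (a) $\mathcal L=\{2,\dots,d\}$.
- (b) $\mathcal L=\{1,\dots,d\}$, $m_1$ is bounded, and $\varepsilon\sim N(0,\sigma_\varepsilon^2)$ is independent of $\mathbf Z$.
- (c) $\mathcal L=\{1,\dots,d\}$, $m_1$ is bounded, and $\varepsilon$ has mean zero and is independent of $\mathbf Z$. For some $k\ge2$ with $R_{1k}\ne0$, the function $m_k$ takes each value in some open interval exactly once.

**(C3)** $(U_l)_{l\in\mathcal L}\sim N(0,R)$ with $|R_{lk}|<1$ for $l\ne k$, and $m_l\in\mathcal F$ for $l\in\mathcal L$. Either $\mathbf X$ has support $\mathbb R^{d-1}$, or $Ee^{c|M_l|}<\infty$ for some $c>0$ and all $l\ge2$.

**(C4)** $\theta\in\Theta$. In case (a), $E|A|\le L$. In case (b), $\sigma_\varepsilon\le L$.

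**(C5)** $\mathbf X$ has a density that, for each $x$, is at least $\omega(x)$ on the ball of radius $\kappa$ about $x$. The known function $\omega$ is either $\kappa$ times the indicator of a ball, or $\kappa(1+|x|)^{-\nu}$ with $\nu\ge d+1$.

We use the following published results.

**(F1)** (Ax, 1971.) Let $h_1,\dots,h_m$ be real analytic on $\mathbb R$, with no nontrivial rational linear combination constant. Then $\mathbb C(h_1,\dots,h_m,e^{h_1},\dots,e^{h_m})$ has transcendence degree at least $m+1$ over $\mathbb C$.

**(F2)** (Analytic cell decomposition; van den Dries and Miller, 1994.) The sets definable in $\mathbb R_{\mathrm{an,exp}}$ include the semialgebraic sets and the graph over a compact box of any function analytic near that box. They are closed under Boolean operations, products and projections. Every definable subset of $\mathbb R^m\times\mathbb R^k$ is a finite union of definable sets whose nonempty fibers over $\mathbb R^m$ are *cells*. Each cell is an analytic submanifold of $\mathbb R^k$, analytically diffeomorphic to some $\mathbb R^j$.

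**(F3)** (Łojasiewicz's inequality; Bierstone and Milman, 1988, Theorem 6.4.) Let $H_1,H_2$ be continuous subanalytic functions on a compact box, with $H_1=0$ wherever $H_2=0$. Then $|H_1|^q\le C|H_2|$ for some $C$ and $q\ge1$. Functions built from analytic functions by sums, products, maxima and minima are subanalytic.

**(F4)** (Yakowitz and Spragins, 1968.) Distinct multivariate normal densities are linearly independent.

**(F5)** (Hobby and Rice, 1965.) Given finitely many integrable functions on an interval, some $\pm1$-valued function with finitely many sign changes is orthogonal to all of them.

**(F6)** (Diaconis et al., 1992.) For fixed $n$ and $d$, $\sqrt p$ times an $n\times d$ block of a uniform $p\times p$ orthogonal matrix converges in total variation to a matrix of independent standard normal variables.

### A.2 Proofs of Theorems 1 and 3

Let $\gamma$ be the standard normal law, and write $\gamma F=\int F\,d\gamma$. Unmarked norms are those of $L^2(\gamma)$ or $L^2(\gamma\otimes\gamma)$. Let $\phi_r$ be the standard bivariate normal density with correlation $r$.

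Let $\mathcal R$ be the ring of finite sums $\sum_j p_j(\sigma)q_j(\tau)$, with $p_j,q_j$ real analytic on $\mathbb R$. For nonconstant analytic $x,y:\mathbb R\to\mathbb R$ and $0\le r<1$, put

$$T_{x,y,r}(\sigma,\tau)=\dot x(\sigma)\,\dot y(\tau)\,\phi_r(x(\sigma),y(\tau)).$$

Note that $T_{x,y,0}\in\mathcal R$. We call $(x,y,r)$ and $(-x,-y,r)$ *equivalent*; they give the same function $T$.

**Lemma A.1.** *Let $(x_k,y_k,r_k)$ be finitely many pairwise inequivalent triples with $r_k>0$. If $\sum_ka_kT_{x_k,y_k,r_k}\in\mathcal R$ for real numbers $a_k$, then every $a_k=0$.*

*Proof.* We first show that if $H_1,\dots,H_m\in\mathcal R$ have distinct mixed derivatives $\partial_\sigma\partial_\tau H_k$, then the $e^{H_k}$ are linearly independent over $\mathcal R$.

Suppose not. The ring $\mathcal R$ is an integral domain closed under differentiation. Take a shortest relation over its fraction field and write it as $1+\sum_{k\ge2}b_ke^{H_k-H_1}=0$, with all $b_k\ne0$. Applying $\partial_\sigma$ or $\partial_\tau$ gives a shorter relation, whose coefficients must vanish. So $b_2e^{H}$ is a nonzero constant, where $H=H_2-H_1$. Hence $Qe^H=P$ for some nonzero $P,Q\in\mathcal R$.

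Let $\mathbb K$ be the field generated over $\mathbb C$ by the finitely many functions of $\sigma$ that occur in $H$, $P$ and $Q$. For all but countably many $\tau$ we have $Q(\cdot,\tau)\not\equiv0$, and then $\mathbb K$ contains both $H(\cdot,\tau)$ and $e^{H(\cdot,\tau)}$.

Since $\partial_\sigma\partial_\tau H\not\equiv0$, the function $\partial_\sigma H(\sigma_0,\cdot)$ takes uncountably many values for some $\sigma_0$. For any $j$, we can therefore choose non-exceptional $\tau_1,\dots,\tau_j$ at which these values are rationally independent. No nontrivial rational combination of the $H(\cdot,\tau_i)$ is then constant. By (F1), $\mathbb K$ has transcendence degree greater than $j$. This is impossible for large $j$, because $\mathbb K$ is finitely generated.

Now $T_{x_k,y_k,r_k}$ is an element of $\mathcal R$ times $e^{H_k}$, where $H_k=r_kx_k(\sigma)y_k(\tau)/(1-r_k^2)$. Group the terms according to $\partial_\sigma\partial_\tau H_k$, which is never identically zero. Within a group, the exponents differ by functions $p(\sigma)+q(\tau)$, whose exponentials lie in $\mathcal R$. Apply the first step to one exponent from each group together with the exponent $0$. It shows that each group sums to zero.

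Within a group, the products $\dot x_k(\sigma)\dot y_k(\tau)$ are proportional. So $x_k=\lambda_kx+\mu_k$ and $y_k=\zeta_ky+\nu_k$ for fixed nonconstant $x,y$, with $\lambda_k\zeta_k\ne0$. Dividing by $\dot x\dot y$ gives

$$\sum_k a_k\lambda_k\zeta_k\,\phi_{r_k}(\lambda_ku+\mu_k,\ \zeta_kv+\nu_k)=0$$

on an open rectangle, and hence on $\mathbb R^2$.

The $k$th term is $\pm a_k$ times a normal density. Its means are $-\mu_k/\lambda_k$ and $-\nu_k/\zeta_k$, its standard deviations are $1/|\lambda_k|$ and $1/|\zeta_k|$, and its correlation is $r_k\operatorname{sign}(\lambda_k\zeta_k)$. As all $r_k>0$, two such densities coincide only for equivalent triples. The lemma follows from (F4). ∎

Next consider step functions

$$F(u)=c_0+\sum_i c_i1\{u>x_i\} \tag{A.1}$$

with fixed integer coefficients, possibly zero. Let $F',G,G'$ have the same form, with their own coefficients and with points $x'_i,y_j,y'_j$. Put $\xi=(x,x')$ and $\eta=(y,y')$, and assume that each has at least one coordinate. For $\rho,\rho'\in[0,1)$ define

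$$\Psi=(\gamma F-\gamma F')^2+(\gamma G-\gamma G')^2+\{E_\rho F(U)G(V)-E_{\rho'}F'(U)G'(V)\}^2,$$

$$D=|\rho-\rho'|+\rho\big\{\|F_e-F'_e\|^2+\|G_e-G'_e\|^2+\|F_o\otimes G_o-F'_o\otimes G'_o\|^2\big\}.$$

Thus $\Psi$ compares observable quantities and $D$ compares the underlying objects. The function $\Psi$ is analytic in $(\xi,\eta,\rho,\rho')$ for $|\rho|,|\rho'|<1$. The function $D$ is continuous. It is built from $\rho,\rho'$ and values of the normal distribution function by the operations in (F3).

The *features* of $\xi$ are its coordinates and the number $\gamma F+\gamma F'$. The features of $\eta$ are defined likewise.

**Lemma A.2.** *Let $\xi(\sigma)$ and $\eta(\tau)$ be analytic curves on $\mathbb R$ along which every feature is nonconstant. Fix $\rho,\rho'\in[0,1)$. If $\Psi=0$ for all $(\sigma,\tau)$, then $D=0$ for all $(\sigma,\tau)$.*

*Proof.* We have $\partial_\sigma\partial_\tau P_\rho\{U>x(\sigma),V>y(\tau)\}=T_{x,y,\rho}$. Differentiate the identity $E_\rho FG=E_{\rho'}F'G'$ and apply Lemma A.1. Each equivalence class of triples with $r>0$ has the same total coefficient on the two sides.

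Let $\chi_x(u)=1\{u>x\}-\gamma(x,\infty)$. Since $\chi_{-x}(u)=-\chi_x(-u)$ almost everywhere, both $(\chi_x)_e\otimes(\chi_y)_e$ and $(\chi_x)_o\otimes(\chi_y)_o$ are unchanged when $(x,y)$ becomes $(-x,-y)$. Multiply these tensors by $r^k$ and by the coefficients, and sum over the classes. With $\bar F=F_e-\gamma F$, and similarly for the other functions, we get for $k=1,2$ and all $(\sigma,\tau)$,

$$\rho^k\,\bar F\otimes\bar G=\rho'^k\,\bar F'\otimes\bar G',\qquad \rho^k\,F_o\otimes G_o=\rho'^k\,F'_o\otimes G'_o. \tag{A.2}$$

The means $\gamma F=\gamma F'$ and $\gamma G=\gamma G'$ are nonconstant along the curves. Choose $\sigma_0,\tau_0$ at which they are irrational. The even parts take values in $\frac12\mathbb Z$, so $\bar F,\bar F',\bar G,\bar G'$ are all nonzero there. Comparing $k=1$ and $k=2$ in (A.2) gives $\rho=\rho'$. If this value is zero, we are done.

Otherwise, take the inner product of the first identity at $\tau_0$ with $\bar G'$. This gives $\bar F'=\lambda\bar F$ for all $\sigma$, with $\lambda$ independent of $\sigma$. Hence

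$$F'_e-\lambda F_e=(1-\lambda)\,\gamma F\quad\text{almost everywhere}.$$

The left side takes values in a fixed countable set, whereas $\gamma F$ takes uncountably many values as $\sigma$ varies. So $\lambda=1$ and $F'_e=F_e$. In the same way $G'_e=G_e$. The second identity in (A.2) gives the remaining term of $D$. ∎

The next lemma replaces the curves by a finite grid. Given $\xi_1,\dots,\xi_N$ and $\eta_1,\dots,\eta_N$, let $\Delta$ be the smallest absolute difference between the values of one feature at two of the $\xi_i$ or at two of the $\eta_j$.

**Lemma A.3.** *Fix the coefficients in (A.1), $\Lambda>0$ and $r<1$. There are $N\ge2$, $q\ge1$ and $C$ such that*

$$\Big\{\Delta\prod_{i,j\le N}D(\xi_i,\eta_j)\Big\}^q\le C\sum_{i,j\le N}\Psi(\xi_i,\eta_j) \tag{A.3}$$

*whenever all coordinates lie in $[-\Lambda,\Lambda]$ and $\rho,\rho'\in[0,r]$.*

*Proof.* Let $\mathcal X$ and $\mathcal Y$ be the open cubes of half-width $\Lambda+1$ in the spaces of $\xi$ and $\eta$. Put $\mathcal C_0=\{\mathcal X\}$.

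Suppose that $\mathcal C_j$ is a collection of cells formed by the fibers of finitely many definable sets. Consider the zero sets $\{\xi\in\mathcal M:\Psi(\xi,\eta)=0\}$ as $\mathcal M\in\mathcal C_j$, $\eta\in\mathcal Y$ and $\rho,\rho'\in[0,r]$ vary. They too are the fibers of finitely many definable sets. By (F2), there are a collection $\mathcal C_{j+1}$ of the same kind and an integer $B_j\ge1$ such that each zero set is a union of at most $B_j$ members of $\mathcal C_{j+1}$.

Choose $N\ge2\prod_{j<\dim\mathcal X}B_j$. Require the same inequality for the construction with $\xi$ and $\eta$ exchanged.

By (F3), it suffices to show that some $D(\xi_i,\eta_j)$ vanishes when $\Delta>0$ and all $\Psi(\xi_i,\eta_j)$ vanish. Start with $\mathcal M=\mathcal X$. Suppose that some $\Psi(\cdot,\eta_j)$ is not identically zero on the current cell $\mathcal M$. By analyticity, its zero set in $\mathcal M$ is a union of cells of lower dimension. That zero set contains every $\xi_i$ in $\mathcal M$. Replace $\mathcal M$ by the cell containing the most of these points.

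The process stops after at most $\dim\mathcal X$ steps. The final cell $\mathcal M$ contains at least two of the $\xi_i$, and $\Psi(\xi,\eta_j)=0$ for all $\xi\in\mathcal M$ and all $j$. Repeat the process in $\mathcal Y$, now using all the functions $\Psi(\xi,\cdot)$ with $\xi\in\mathcal M$. This yields a cell $\mathcal N$ containing at least two of the $\eta_j$, with $\Psi=0$ on $\mathcal M\times\mathcal N$.

Each cell is analytically diffeomorphic to a Euclidean space, so it contains an analytic curve through two of its grid points. Since $\Delta>0$, every feature is nonconstant on these curves. Lemma A.2 gives $D=0$ at the corresponding grid points. ∎

To pass from grids to integrals, we use the counting inequality behind the theorem of Kővári et al. (1954). For $H\ge0$ on a product of probability spaces, two applications of Jensen's inequality give

$$\Big(\iint H\Big)^{N^2}\le\int\prod_{i,j\le N}H(a_i,b_j)\,da_1\cdots da_N\,db_1\cdots db_N. \tag{A.4}$$

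*Proof of Theorem 1.* Suppose that the laws are equal. We first exclude $|\rho'|=1$. A function in $\mathcal F$ has limits in $[-\infty,\infty]$ at $\pm\infty$, since otherwise it would take an interval of values infinitely often. So if $|\rho'|=1$, the support of the second law is the curve $\{(f'(u),g'(\rho'u))\}$ with at most two points added. Almost all its vertical sections are finite, so it is a null set. The support of the first law contains the nondegenerate rectangle $f(\mathbb R)\times g(\mathbb R)$, a contradiction.

Reflecting $g$ or $g'$ if necessary, assume that $\rho,\rho'\in[0,1)$. Put $F_a=1\{f>a\}$ and define $F'_a,G_b,G'_b$ likewise. Let $\Psi(a,b)$ and $D(a,b)$ be computed from these four functions. Let $I=f(\mathbb R)\cup f'(\mathbb R)$ and $I^*=g(\mathbb R)\cup g'(\mathbb R)$.

Fix coefficient vectors in (A.1) and an integer $\Lambda$. The associated *block* is the set of levels $a$ for which $F_a$ and $F'_a$ have such representations almost everywhere, with points in $[-\Lambda,\Lambda]$ satisfying $f(x_i)=a$ and $f'(x'_i)=a$. A block is bounded. It is Lebesgue measurable, being a projection of a Borel set. If both fibers over $a\in I$ are finite, we may take all their points as the $x_i$ and $x'_i$. Hence countably many blocks cover almost all of $I$. The same holds for $I^*$.

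Distinct levels in one block differ in every feature. For the coordinates this is immediate. For $\gamma F_a+\gamma F'_a$, note that the block lies in the range of $f$ or in that of $f'$. Both terms are nonincreasing in $a$, and by continuity one of them is strictly decreasing on that range.

Equality of the laws gives $\Psi(a,b)=0$ for all $a,b$. By (A.3), $\prod_{i,j}D(a_i,b_j)=0$ for distinct levels from any two blocks. By (A.4), $D=0$ almost everywhere on $I\times I^*$. In particular $\rho=\rho'$, which proves (i).

Let $\rho>0$. For $a\notin I$, the functions $F_a$ and $F'_a$ are constant, and they are equal because the marginal laws agree. Put $f^\pm=f_e\pm|f_o|$, the larger and smaller of $f(u)$ and $f(-u)$. Pointwise in $u$,

$$2\int|(F_a)_e-(F'_a)_e|\,da=|f^+-f'^+|+|f^--f'^-|,\qquad \int(F_a)_o\,da=f_o. \tag{A.5}$$

These identities and their analogues for $g$ give (3) almost everywhere. Continuity gives it everywhere.

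Now assume (3) and $|\rho'|=|\rho|>0$. If $g_o(v_0)\ne0$, evaluating the last identity in (3) at $v_0$ gives $f'_o=sf_o$ for a sign $s$. Thus $f'=f(s\,\cdot)$. If $f$ is not even either, then likewise $g'=g(t\,\cdot)$, and (3) gives $\rho'=st\rho$. This proves (iii), and also the sufficiency of (3) when neither function is even.

Finally, suppose that one function, say $g$, is even. Then (3) gives $g'=g$. Given $(|U|,|V|)$, the sign of $U$ is uniform. So the law depends only on $f^+$, $f^-$, $g$ and $|\rho|$, and (3) is again sufficient. ∎

*Proof of Theorem 3.* The constants $C,c,\alpha$ may change from line to line. Take any pair $l\ne k$ and write $(f,g,\rho)=(m_l,m_k,R_{lk})$. Let $W_0$ be the distance between the two bivariate laws. It is at most $\min\{4L,W(P_\theta,P_{\theta'})\}$. Assume for now that $\rho,\rho'\ge0$.

Almost every fiber has at most $K$ points, all in $[-L,L]$. So a number of blocks depending only on $K$ covers almost all of $I$ and $I^*$. The Lipschitz condition shows that two levels $a,a'$ in one block differ by at least $c|a-a'|$ in every feature. An optimal coupling gives $\iint_{[-L,L]^2}\Psi\le CW_0$.

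Fix two blocks and $z>0$. The grids in which two $a$-levels or two $b$-levels are within $z$ have measure at most $Cz$. On the other grids $\Delta\ge cz$. Since $D$ is bounded, (A.3) and Jensen's inequality give

$$\int\prod_{i,j}D(a_i,b_j)\le Cz+Cz^{-1}W_0^{1/q}.$$

Optimize $z$ and apply (A.4) on $[-L,L]^2$, with $H$ equal to $D$ times the indicator of the two blocks. Summing over blocks gives $\iint_{I\times I^*}D\le CW_0^\alpha$.

We now convert this to a bound on the functions. Both $I$ and $I^*$ have measure at least $\kappa$. For $a\notin I$ the odd parts vanish, and $|F_a-F'_a|=|\gamma F_a-\gamma F'_a|$ has integral at most $W_0$. The functions inside the norms in $D$ take values in $\frac14\mathbb Z$, so their $L^1$ norms are at most four times their squared $L^2$ norms.

By (A.5), we obtain the bound $CW_0^\alpha$ for $|\rho-\rho'|$, and for $\rho$ times the Gaussian $L^1$ norms of $f^\pm-f'^\pm$ and $f_o\otimes g_o-f'_o\otimes g'_o$. These functions are Lipschitz and attain their suprema in a fixed compact set. Their sup norms are therefore at most $C$ times the cube roots of their $L^1$ norms. Undoing the reflections, we have for every pair

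$$|\rho|\Big(\|f_e-f'_e\|_\infty+\big\||f_o|-|f'_o|\big\|_\infty\Big)+\|\rho f_o\otimes g_o-\rho'f'_o\otimes g'_o\|_\infty\le C\delta, \tag{A.6}$$

where $\delta=W(P_\theta,P_{\theta'})^\alpha$.

Each $l$ has a partner $k$ with $|R_{lk}|\ge\kappa$. So the even parts of $m_l$ and $m'_l$ agree to within $C\delta$, as do the moduli of their odd parts. Choose $u_l$ with $(m_l)_o(u_l)\ge\kappa/2$, and reflect the primed indices so that $(m'_l)_o(u_l)\ge0$. These two values then differ by at most $C\delta$.

Evaluating the last term of (A.6) at $(u_l,u_k)$ gives $|R_{lk}-R'_{lk}|\le C\delta$ for all pairs. Evaluating it at $(u,u_k)$, with $k$ the partner of $l$, gives $\|(m_l)_o-(m'_l)_o\|_\infty\le C\delta$. ∎

### A.3 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* We construct right-continuous step functions $f_k$ with values in $2^{-k}\{0,\dots,2^k-1\}$ and finitely many jumps, each of size $2^{-k}$. We construct $g_j$ likewise. At each stage $(f_k(U),g_j(V))$ is uniform on its grid. Start with $f_0=g_0=0$ and refine the two functions alternately.

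To refine $f_k$, cut each interval of constancy into two parts. On each part, (F5) gives a sign function $s$ with

$$\int s(u)\,P\{g_j(V)=b\mid U=u\}\,d\gamma(u)=0\quad\text{for every }b.$$

Put $f_{k+1}=f_k+2^{-k-1}1\{s=1\}$. This halves every cell probability.

Each part touches at most one old jump, and $s$ may be replaced by $-s$ on any part. We can therefore raise the lower side of every old jump while leaving its upper side unchanged. All jumps of $f_{k+1}$ then have size $2^{-k-1}$.

The two sequences converge uniformly and their jumps tend to zero. The limits are thus continuous, and their joint law is uniform. ∎

*Proof of Theorem 2.* Let $M=(M_2,\dots,M_d)$, and let $\chi(t,\xi)$ be the characteristic function of $(A,M)$. By (C1), the law of $(\mathbf X,Y)$ determines $\chi(t,tx)$ for $x$ in the support of $\mathbf X$. For $t\ne0$ this determines $\chi(t,\cdot)$ everywhere, either directly or by analytic continuation, according to the alternative in (C3). By continuity, the law of $(A,M)$ is identified. In case (a) this gives the law of $(M_l)_{l\in\mathcal L}$.

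In case (b), boundedness of $M_1$ gives $\sigma_\varepsilon^2=\lim_{s\to\infty}2s^{-2}\log Ee^{sA}$. Dividing by the characteristic function of $\varepsilon$ identifies the law of $(M_1,M)$.

In case (c), we use the common-zeros argument from blind deconvolution (Xu et al., 1995). For Borel sets $B$ put $\chi_B(t)=E[e^{\mathrm itM_1}1\{M\in B\}]$, and put $\chi_0(t)=Ee^{\mathrm itM_1}$. These are entire functions of order at most one.

The $\chi_B$ have no common complex zero. Indeed, at a common zero $t$, the function $v\mapsto E(e^{\mathrm itM_1}\mid U_k=v)$ would vanish on an interval where $m_k$ takes values that it takes nowhere else. Being analytic, it would vanish identically. Its Hermite coefficients are $R_{1k}^j$ times those of the nonzero function $e^{\mathrm itm_1}$, a contradiction.

Canceling the error characteristic functions near $t=0$ gives $\chi_B\chi'_0=\chi'_B\chi_0$, and this identity extends to $\mathbb C$. Since neither family has a common zero, $\chi_0$ and $\chi'_0$ have the same zeros with the same multiplicities. By Hadamard's theorem, $\chi'_0=e^{ct}\chi_0$. As $EM_1=EA=EM'_1$, we have $c=0$. Hence $\chi_B=\chi'_B$ for all $B$.

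In every case the law of $(M_l)_{l\in\mathcal L}$ is identified. Apply Theorem 1 to each pair. The sign $s_l$ is unique when $m_l$ is not even, so the signs obtained from different pairs agree. ∎

### A.4 Proofs of Theorems 4 and 5

We need two elementary inequalities. First, let $P,P'$ be laws on $[-L,L]^k$, $k\le d$, with characteristic functions $\chi,\chi'$. Then for $T\ge1$,

$$W(P,P')\le C/T+CT^d\sup_{|\xi|\le T}|\chi(\xi)-\chi'(\xi)|. \tag{A.7}$$

To see this, convolve a compactly supported Lipschitz test function with a kernel of width $1/T$ whose Fourier transform is supported in $\{|\xi|\le T\}$.

Second, suppose that $H:\mathbb R\to\mathbb C$ satisfies $|H^{(J)}|\le2L_0^J$, and that $|H|\le e_0$ on an interval of length $\ell\le T$. Let $z$ be within distance $T$ of every point of that interval. Lagrange interpolation at $J\ge2$ equally spaced nodes gives

$$|H(z)|\le e_0J(JT/\ell)^J+4(L_0T)^J/J!. \tag{A.8}$$

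*Proof of Theorem 4.* Let $\psi(t,x)=E(e^{\mathrm itY}\mid\mathbf X=x)$. This is $C|t|$-Lipschitz in $x$. The number of terms in $\widehat\psi(t,x)$ is binomial with mean at least $cnh^{d-1}\omega(x)$. Thus

$$E|\widehat\psi(t,x)-\psi(t,x)|^2\le Ct^2h^2+C/\{nh^{d-1}\omega(x)\},$$

and $E\|\widehat\psi-\psi\|_*\le Cn^{-1/(d+1)}$.

Couple the indices optimally with an $N(0,R)$ vector, keeping $A$ in case (a) and the independent error in case (b). This gives an admissible pair $(\theta,Q_0)$ with $|\psi-\psi_{Q_0}|\le C|t|(1+|x|)w$. By the definition of $\widehat Q$,

$$E\|\psi_{\widehat Q}-\psi_{Q_0}\|_*\le C\delta_n. \tag{A.9}$$

It remains to bound $\operatorname{dist}(\theta,\theta')$ for two admissible pairs in terms of $\delta=\|\psi_Q-\psi_{Q'}\|_*$, for small $\delta$. The assertions then follow from (A.9), Markov's inequality at level $\sqrt{\delta_n}$, and boundedness of the loss.

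*Part (i).* The admissible pairs form a compact set, by the Arzelà–Ascoli theorem and tightness. Both $\delta$ and $\operatorname{dist}$ are continuous on it. The proof of Theorem 2 shows that $\delta=0$ implies $\operatorname{dist}=0$. Hence $\operatorname{dist}\to0$ uniformly as $\delta\to0$.

For the other parts, let $\Gamma(t,\xi)$ be the difference of the characteristic functions of $Q$ and $Q'$. It is $C$-Lipschitz, and $\psi_Q(t,x)-\psi_{Q'}(t,x)=\Gamma(t,tx)$. By Theorem 3, it suffices to bound $W(P_\theta,P_{\theta'})$.

*Part (ii).* Let $J=\lfloor\{\log(1/\delta)\}^{1/3}\rfloor$, and let $\mathcal B$ be a ball on which $\omega\ge c$. For $|t|\le J$ and $x\in\mathcal B$, the function $\Gamma(t,tx)$ is $CJ$-Lipschitz, and the weight in $\|\cdot\|_*$ is at least $cJ^{-4}$. Its supremum $e_0$ there satisfies $e_0^{d+2}\le CJ^{d+4}\delta^2$. So $e_0\le\delta^{1/(d+2)}$ for small $\delta$.

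Fix $e^{-J}\le|t|\le\sqrt J$ and $|\xi|\le\sqrt J$. Apply (A.8) to $\Gamma(t,\cdot)$ on a line through $\xi$ and the center of $t\mathcal B$, with $\ell=ce^{-J}$ and $T=C\sqrt J$. The first term is at most $\exp(-cJ^3+CJ^2)$, and the second is at most $(C/\sqrt J)^J$. The Lipschitz bound covers $|t|<e^{-J}$. Therefore

$$|\Gamma(t,\xi)|\le Ce^{-J}\qquad\text{for }|t|,|\xi|\le\sqrt J.$$

In case (a), set $t=0$ and use (A.7) to get $W\le CJ^{-1/2}$.

In case (b), assume that $s^2=\sigma_\varepsilon^2-\sigma_\varepsilon'^2\ge0$, and put $T=J^{1/4}$. Let $\chi,\chi'$ be the characteristic functions of $P_\theta,P_{\theta'}$. The last display gives

$$|e^{-s^2t^2/2}\chi(t,\xi)-\chi'(t,\xi)|\le Ce^{-J/2}\qquad\text{for }|t|,|\xi|\le T.$$

Apply (A.8) to $\chi'(\cdot,0)$ on $[T/2,T]$, with $z=0$ and $\lceil CT\rceil$ nodes for a large $C$. Since $\chi'(0,0)=1$, the maximum of $|\chi'(\cdot,0)|$ on this interval is at least $e^{-CT\log T}$. Hence

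$$e^{-s^2T^2/8}\ge e^{-CT\log T}-Ce^{-J/2},$$

so that $s^2\le C(\log T)/T$. It follows that $|\chi-\chi'|\le C(1+t^2)(\log T)/T$ for $|t|,|\xi|\le T$. Inequality (A.7) with cutoff $T^{1/(2d+6)}$ now bounds $W$ by a negative power of $J$.

*Part (iii).* Let $|\xi|\le T$, $T\ge1$ and $z=|\Gamma(0,\xi)|>0$. For a small constant $c$, we have $|\Gamma(t,tx)|\ge z/2$ whenever $cz\le t\le2cz$ and $|x-\xi/t|\le1$. On this region $\omega(x)\ge c(z/T)^\nu$. Hence $\delta^2\ge cz^3(z/T)^{2\nu}$, which gives $z\le CT\delta^{2/(2\nu+3)}$. Optimizing $T$ in (A.7) bounds $W$ by a positive power of $\delta$. ∎

*Proof of Theorem 5.* (i) In each model, take $\boldsymbol\beta_l=Ba_l$. Here $B$ is a uniform $p\times d$ matrix with orthonormal columns, and the fixed unit vectors $a_l\in\mathbb R^d$ have the required inner products.

Let $\mathbb Z_n$ be the $n\times p$ design matrix. Given $\mathbb Z_n$, the matrix $\mathbb Z_nB$ has the law of $(\mathbb Z_n\mathbb Z_n^{\mathrm T}/p)^{1/2}$ times the scaled block in (F6). As $p\to\infty$, the first factor tends to $I_n$ in probability. So the law of $(\mathbb Z_n,\mathbb Z_nB)$ approaches the product of its marginals in total variation.

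The responses depend on $\mathbb Z_n$ only through $\mathbb Z_nB$. The distance between the two mixture laws of the full data therefore tends to $v_n$. Le Cam's two-point bound gives (i).

(ii) Let all index correlations equal $1/2$. Put $m_0(u)=\max\{-1,\min(u,1)\}$, and take $m_l=m_0$ for $l<d$. Divide $[-1,1]$ into $J^2+1$ equal intervals, and let $\tau_i$ be the tent function on the $i$th interval with slopes $\pm1/2$.

For $\max_i|z_i|=1$, put $m_\pm=m_0\pm\sum_iz_i\tau_i$. Both functions are nondecreasing. Taking $m_d=m_\pm$ gives two parameters in $\Theta_K$ at distance $1/(J^2+1)$.

The $J^2$ numbers $\int(m_+^j-m_-^j)u^k\,d\gamma$, $0\le j,k<J$, are odd continuous functions of $z$. By the Borsuk–Ulam theorem, they all vanish for some $z$. For that $z$ and $j<J$, the Hermite expansion gives

$$E\big|E\{m_+^j(U_d)-m_-^j(U_d)\mid U_1,\dots,U_{d-1}\}\big|\le2r^J,$$

where $r<1$ is the multiple correlation of $U_d$ with the other indices.

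Given $\mathbf X=x$, the density of $Y$ is $E\phi\{y-S-x_dm_\pm(U_d)\}$. Here $\phi$ is the standard normal density, and $S$ depends only on $x$ and $U_1,\dots,U_{d-1}$. Expand $\phi$ about $y-S$ to order $J-1$, and use $\int|\phi^{(j)}|\le\sqrt{j!}$. Since $x$ is bounded, the two densities differ in $L^1$ by at most $Cr^J+C^J/\sqrt{J!}$.

Taking $J$ to be a large multiple of $\log n$ makes $v_n\le1/2$. Part (i) completes the proof. ∎

## References

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics*, 93, 252–268.

Beran, R. and Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions. *The Annals of Statistics*, 20, 1970–1984.

Beran, R. and Millar, P. W. (1994). Minimum distance estimation in random coefficient regression models. *The Annals of Statistics*, 22, 1976–1992.

Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67, 5–42.

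Botosaru, I. and Powell, J. L. (2026). Correlated random coefficient distributions in linear panel models. arXiv:2605.21367.

Cambanis, S. and Masry, E. (1978). On the reconstruction of the covariance of stationary Gaussian processes observed through zero-memory nonlinearities. *IEEE Transactions on Information Theory*, 24, 485–494.

Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

Diaconis, P., Eaton, M. L. and Lauritzen, S. L. (1992). Finite de Finetti theorems in linear models and multivariate analysis. *Scandinavian Journal of Statistics*, 19, 289–315.

Dudley, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *The Annals of Mathematical Statistics*, 40, 40–50.

Gaillac, C. and Gautier, E. (2022). Adaptive estimation in the linear random coefficients model when regressors have limited variation. *Bernoulli*, 28, 504–524.

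Hobby, C. R. and Rice, J. R. (1965). A moment problem in $L_1$ approximation. *Proceedings of the American Mathematical Society*, 16, 665–670.

Hoderlein, S., Klemelä, J. and Mammen, E. (2010). Analyzing the random coefficient model nonparametrically. *Econometric Theory*, 26, 804–837.

Kivva, B., Rajendran, G., Ravikumar, P. and Aragam, B. (2022). Identifiability of deep generative models without auxiliary information. *Advances in Neural Information Processing Systems*, 35.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Kővári, T., Sós, V. T. and Turán, P. (1954). On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 3, 50–57.

Liu, H., Lafferty, J. and Wasserman, L. (2009). The nonparanormal: semiparametric estimation of high dimensional undirected graphs. *Journal of Machine Learning Research*, 10, 2295–2328.

Ma, S. and Song, P. X.-K. (2013). Varying index coefficient models. University of Michigan Department of Biostatistics Working Paper 100. Published in *Journal of the American Statistical Association*, 110 (2015), 341–356.

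Morrison, R., Baptista, R. and Basor, E. (2022). Diagonal nonlinear transformations preserve structure in covariance and precision matrices. *Journal of Multivariate Analysis*, 190, 104983.

Na, S., Yang, Z., Wang, Z. and Kolar, M. (2019). High-dimensional varying index coefficient models via Stein's identity. *Journal of Machine Learning Research*, 20(152), 1–44.

Paré, G., Cook, N. R., Ridker, P. M. and Chasman, D. I. (2010). On the use of variance per genotype as a tool to identify quantitative trait interaction effects. *PLoS Genetics*, 6, e1000981.

Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.

Steinhaus, H. (1936). La courbe de Peano et les fonctions indépendantes. *Comptes Rendus de l'Académie des Sciences*, 202, 1961–1963.

van den Dries, L. and Miller, C. (1994). On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, 85, 19–56.

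Xia, Y. and Li, W. K. (1999). On single-index coefficient regression models. *Journal of the American Statistical Association*, 94, 1275–1285.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing*, 43, 2982–2993.

Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. *The Annals of Mathematical Statistics*, 39, 209–214.
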